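# One Episode or Exponentially Many: Optimal Reward under Strict Value-at-Risk Constraints in Mixing MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, to first order in the horizon $H$, how much reward can be learned under a Value-at-Risk (VaR) constraint whose violation threshold $\varepsilon$ is exponentially small in $H$. We assume bounded rewards and costs, finitely many actions, and a known geometric mixing rate that holds under all Markov policies. States may be continuous, and policies may depend on the history. Above an explicit critical cost limit, the optimal learnable reward is given by a water-filling formula. We introduce *Bingo*, a model-free method that attains it as $H\to\infty$ from a single training episode. Conversely, if one extra state cannot be ruled out in advance, a reliably safe learner needs $\varepsilon^{-\Omega(1)}$ episodes to earn more per step or to meet a subcritical limit. This holds in every such MDP. For finite MDPs with a uniformly safest policy, we also find the optimum for every budget of $\varepsilon^{-c}$ episodes with $0<c<1$.

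## 1 Introduction

*Reinforcement learning (RL)* usually maximizes an expected return. In robotics and finance, deployment also requires that a large cumulative cost be very unlikely. A *Value-at-Risk (VaR)* constraint expresses this: the cost may exceed a limit $\ell$ with probability at most $\varepsilon$.

Strict thresholds are difficult because violations are almost never observed. Tangri and Calliess (2026) show that the relative variances of indicator and CVaR estimators grow like $1/\varepsilon$. Their method, Canary, obtains stable estimates by replacing the constraint with Cantelli's two-moment bound. The price is a margin of about $\varepsilon^{-1/2}$ standard deviations, which can exclude every policy. This leaves a basic question: *how much reward must a learner give up if its sample size is not allowed to grow like a power of $1/\varepsilon$?*

We answer this question for $\ell=xH$, $\varepsilon=e^{-\alpha H}$ and $H\to\infty$. We assume rewards and costs in $[0,1]$, finitely many actions, and a known mixing rate. Our contributions are:

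- We construct a finite-sample safety mechanism from one rollout. With high confidence, it makes every nominal policy satisfy the original VaR constraint, provided its initial cost reserve fits within $\ell$ (Sections 4.1 and 4.2).
- We introduce *Bingo*, named after the fuel level at which a pilot must turn home. Above a critical cost limit, it attains an explicit water-filling reward from one episode (Theorem 4.4).
- We prove that this reward and this critical limit are optimal in every instance, among sound learners that use subexponentially many episodes and cannot exclude an extra state. More generally, $N$ episodes at threshold $\varepsilon$ do no better than one episode at threshold $N\varepsilon$, as long as the latter is exponentially small (Theorem 5.1).
- We find the exact first-order trade-off between reward, threshold and sample budget for finite MDPs with a uniformly safest policy (Theorem 5.2).

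## 2 Related Work

**VaR optimization.** Constrained MDPs and CPO bound expected costs (Altman, 1999; Achiam et al., 2017). Chow et al. (2018) give policy gradients for VaR constraints, and Canary brings a moment relaxation into CPO. Lu and Yi (2026) prove sample bounds for tabular discounted problems. These scale with the inverse square of a probability margin, which is at most $\varepsilon$. We know of no earlier characterization of the best learnable reward at strict thresholds.

**Rare events from data.** Concentration inequalities for mixing chains already give exponentially small bounds from modest data (Glynn and Ormoneit, 2002), though generally not with the best exponent. Block estimates of exponential moments are studied by Duffield et al. (1995) and Rohwer et al. (2015). Huang et al. (2024) study data requirements for independent sums. We turn block estimates into bounds that hold from every state. Our lower bound hides a rare transition, in the spirit of Bahadur and Savage (1956).

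**Risk-sensitive control and shielding.** Exponential criteria go back to Howard and Matheson (1972). Their duality with tail minimization appears in Hata et al. (2010). The quantity $\rho e^\theta$ below is familiar as a bound on an essential spectral radius (Hennion, 2007). Switching to a backup controller is standard (Sha, 2001; Alshiekh et al., 2018), as is tracking accumulated cost (Xu and Mannor, 2011). Water-filling under cumulative constraints is known from energy scheduling (Yang and Ulukus, 2012). To handle adaptive policies, we use the link between approachability and online gradient descent (Blackwell, 1956; Zinkevich, 2003; Abernethy et al., 2011).

## 3 Preliminaries

### 3.1 Constrained Markov Decision Process

Fix a standard Borel space $\bar{\mathcal S}$ and a finite action set $\mathcal A$. An MDP $M$ has a Borel state set $\mathcal S\subseteq\bar{\mathcal S}$, an initial law, and a kernel that draws $(r_t,c_t,s_{t+1})\in[0,1]^2\times\mathcal S$ given $(s_t,a_t)$. Policies may be randomized and history-dependent. Write

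$$y_n=\sum_{t<n}c_t,\qquad C=y_H,\qquad J(\pi)=\mathbb E^\pi\sum_{t<H}r_t .$$

### 3.2 Mixing

Fix $\rho\in(0,1)$ and let $\kappa=\log(1/\rho)$.

**Assumption 3.1 (Uniform mixing).** For some $K\ge1$, every deterministic, possibly time-dependent Markov policy satisfies

$$\|\mathbb P_s(s_n\in\cdot)-\mathbb P_{s'}(s_n\in\cdot)\|_{TV}\le K\rho^n\qquad(s,s'\in\mathcal S,\ n\ge0).$$

We denote this class by $\mathcal M(K,\rho)$ and put $\tau=K/(1-\rho)$. For example, $K=1$ works if all transition laws dominate $(1-\rho)\nu$ for one probability measure $\nu$. Assumption 3.1 is in force throughout.

### 3.3 Value-at-Risk Objective

Fix $x,\alpha>0$, and let $\ell=xH$ and $\varepsilon=e^{-\alpha H}$. The optimization problem is

$$\max_\pi J(\pi)\quad\text{s.t.}\quad \mathbb P^\pi(C>\ell)\le\varepsilon. \tag{1}$$

A policy satisfying the constraint is *safe*.

A *learner* knows $\bar{\mathcal S},\mathcal A,H,\ell,\varepsilon$ and $\rho$. It runs at most $N$ episodes with adaptively chosen actions, then returns a policy or abstains. It is *sound* if, for every $K$,

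$$\lim_{H\to\infty}\ \sup_{M\in\mathcal M(K,\rho)}\mathbb P_M(\text{it returns a policy unsafe in }M)=0 .$$

### 3.4 Long-Run Quantities

A *periodic policy* $\psi$ repeats a finite sequence of deterministic decision rules. Its long-run average cost and reward, $z_\psi\in[0,1]^2$, do not depend on the initial state.

Fix a countable algebra generating the Borel sets of $\bar{\mathcal S}$. Let $\Psi=\{\psi_1,\psi_2,\dots\}$ list the periodic policies whose rules have level sets in this algebra, with periods $p_1,p_2,\dots$. Let $F$ be the closed convex hull of the points $z_i=z_{\psi_i}$, and let $c_{\min}$ be the least cost in $F$. Define

$$R(c)=\max\{r:(c',r)\in F,\ c'\le c\}\qquad(c\ge c_{\min}).$$

This concave, nondecreasing function is the reward frontier under an expected-cost constraint (Lemma A.1).

For a *tilt* $\theta\ge0$, the optimal risk-sensitive cost rate is

$$\lambda(\theta)=\lim_{n\to\infty}\frac1n\log\inf_{s,\pi}\mathbb E^\pi_s e^{\theta y_n}. \tag{2}$$

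## 4 Method

Bingo follows a nominal policy while keeping enough of the cost limit in reserve for a backup policy to finish safely. Proofs are in Appendix A.

### 4.1 Certified Backup Policies

A backup must work from every state, including states that were never observed. Let $\psi$ have a period dividing $L=gm$, where $g,m$ are positive integers. For $0\le j\le g$, let $I_j$ and $S_j$ be the infimum and supremum over $s$ of

$$f_j(s)=\mathbb E^\psi\Big[\exp\Big(\theta\sum_{t=jm}^{L-1}c_t\Big)\,\Big|\,s_{jm}=s\Big].$$

Put $\gamma=K(\rho e^\theta)^m$. Mixing bounds the worst starting state in terms of the best ones.

**Lemma 4.1.** *For $M\in\mathcal M(K,\rho)$,*
$$S_0\le e^{\theta m}\sum_{j<g}\gamma^jI_j+\gamma^g.$$

Any rollout gives upper confidence bounds on the $I_j$. Run $\psi$ from any state for $n$ consecutive blocks of length $L$. Let $\hat Z_j$ be the average of $e^{\theta Y}$ over the blocks, where $Y$ is the cost from step $jm$ to the end of the block. Set

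$$\hat\Lambda=\frac1L\log\Big(e^{\theta m}\sum_{j<g}\gamma^j(\hat Z_j+1)+\gamma^g\Big)\ge0. \tag{3}$$

**Proposition 4.2 (One-rollout certificate).** *Let $M\in\mathcal M(K,\rho)$ and $n\ge e^{2\theta L}\log(2g/\delta)$. With probability at least $1-\delta$,*

$$I_j-1\le\hat Z_j\le S_j+1\qquad(j<g). \tag{4}$$

*On this event, $\sup_s\mathbb E_s^\psi e^{\theta y_h}\le e^{h\hat\Lambda+\theta L}$ for every $h\ge0$.*

### 4.2 Recovery Mechanism

Given finitely many certified pairs $(\psi,\theta)$ with $\theta>0$, define the *reserve* for $h$ remaining steps:

$$W(h)=\min_{(\psi,\theta)}\left\{\frac{\log(1/\varepsilon)+h\hat\Lambda_{\psi,\theta}}{\theta}+L_\psi\right\}. \tag{5}$$

By Markov's inequality, the minimizing backup satisfies

$$\sup_s\mathbb P_s(y_h>W(h))\le\varepsilon. \tag{6}$$

The *shield* follows the nominal policy at time $t$ as long as

$$y_t+1+W(H-t-1)\le\ell. \tag{7}$$

When (7) first fails, it runs the backup for the remaining $H-t$ steps.

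**Proposition 4.3 (Safety).** *Suppose $W\ge0$, $W(H)\le\ell$, and each $h\le H$ has a backup satisfying (6). Then the shielded policy is safe for every nominal policy.*

One successful calibration therefore protects all later training episodes of any RL algorithm.

### 4.3 Algorithm

Choose any sequence $T_H\to\infty$ with $T_H\le\sqrt H$, and enumerate the positive rationals as $\theta_1,\theta_2,\dots$.

1. **Calibrate.** Run $\psi_1,\dots,\psi_k$ in turn within one episode. Certify each at the tilts $\theta_1,\dots,\theta_k$, using $K=m=k$, $L_i=k^2p_i$ and $\delta=k^{-3}$. Use the least $n\ge k^3$ that meets Proposition 4.2 for all these pairs. Here $k$ is the largest integer for which the run fits in $T_H$ steps, so $k\to\infty$. Abstain if none fits.

2. **Estimate.** Form $W$ by (5), and record the empirical per-step averages $\hat z_i=(\hat c_i,\hat r_i)$.

3. **Plan.** Over probability vectors $\omega_1,\dots,\omega_k\in\mathbb R^k$, maximize $\frac1k\sum_{j,i}\omega_{ji}\hat r_i$ subject to
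$$\frac1k\sum_{j'\le j}\sum_i\omega_{j'i}\hat c_i+\frac{W(H-(j-1)H/k)}H\le x-\frac1{\sqrt k}\qquad(1\le j\le k). \tag{8}$$
Abstain if this linear program is infeasible.

4. **Return** the shielded policy. Its nominal part splits the horizon into $k$ equal epochs. In epoch $j$ it runs each $\psi_i$ for $\omega_{ji}H/k$ steps, with switching times rounded down.

### 4.4 Optimal Reward

Define

$$\Lambda(\theta)=\max\{\lambda(\theta),\,\theta-\kappa\},\qquad w_\alpha(v)=\inf_{\theta>0}\frac{\alpha+v\Lambda(\theta)}{\theta}\quad(0\le v\le1). \tag{9}$$

The term $\theta-\kappa$ is the cost rate of an unseen state that charges $1$ per step and persists with probability $\rho$. The quantity $Hw_\alpha(v)$ will be the necessary and sufficient reserve with $vH$ steps left. Let $w^0_\alpha$ be the same function with $\lambda$ in place of $\Lambda$.

Call $w:[0,1]\to\mathbb R$ a *reserve curve* if $w(0)=0$ and its difference quotients lie in $[c_{\min},1]$. Both $w_\alpha$ and $w_\alpha^0$ are concave reserve curves. For $x\ge w(1)$, let

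$$\mathcal J(x,w)=\sup\left\{\int_0^1r\ :\ \int_0^uc+w(1-u)\le x\ \text{ for all }u\in[0,1]\right\}, \tag{10}$$

where the supremum is over measurable paths $(c,r):[0,1]\to F$.

**Theorem 4.4 (One episode suffices).** *Bingo is sound and uses at most $T_H$ steps of one episode. Fix any $M$ satisfying Assumption 3.1 with $x>w_\alpha(1)$, and any $\zeta>0$. With probability tending to one as $H\to\infty$, Bingo returns a safe policy with*
$$J(\pi)\ge H\big(\mathcal J(x,w_\alpha)-\zeta\big).$$

**Proposition 4.5 (Water-filling).** *If $w$ is a concave reserve curve and $x>w(1)$, then*

$$\boxed{\ \mathcal J(x,w)=\int_0^1R\big(\max\{c^*,w'(v)\}\big)\,dv,\quad\text{where}\quad\int_0^1\max\{c^*,w'(v)\}\,dv=x.\ }$$

The optimal plan spends at a constant rate $c^*$ until only the reserve is left. It then spends the reserve as fast as the shrinking horizon releases it.

## 5 Sample Budget Scaling

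We now show that no sound learner improves on Theorem 4.4 without exponentially many episodes. The condition $\mathcal S\ne\bar{\mathcal S}$ says that there is an extra state which the learner cannot rule out in advance.

**Theorem 5.1 (Instance-wise converse).** *Let $M$ satisfy Assumption 3.1 with $\mathcal S\ne\bar{\mathcal S}$. Let $0\le b<\alpha$, and run a sound learner on $M$ with $N\le e^{bH+o(H)}$ episodes.*

1. *If $x<w_{\alpha-b}(1)$, it abstains with probability tending to one.*
2. *If $x>w_{\alpha-b}(1)$, then for every $\zeta>0$, the probability that it returns a policy with $J(\pi)>H(\mathcal J(x,w_{\alpha-b})+\zeta)$ tends to zero.*

See Appendix B for the proof. At $b=0$ this matches Theorem 4.4. Also, $w_{\alpha-b}\ge w_\alpha-b/\alpha$, so

$$\mathcal J(x,w_{\alpha-b})\le\mathcal J(x+b/\alpha,w_\alpha).$$

By continuity in $x$, any fixed gain per step requires $\varepsilon^{-\Omega(1)}$ episodes. So does meeting any limit $x<w_\alpha(1)$.

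For $b>0$ we can close the gap in a class of finite MDPs. Call a stationary deterministic policy $\psi$ *uniformly safest* if, for every $\theta>0$,
$$\sup_s\mathbb E_s^\psi e^{\theta y_n}\le e^{n\lambda(\theta)+o(n)}.$$

**Theorem 5.2 (Exact trade-off).** *In Theorem 5.1, suppose also that $\mathcal S$ is finite, all its states are reachable, costs take finitely many values, and a uniformly safest policy exists. Let*
$$0<b<\alpha,\qquad w=\max\{w_\alpha^0,w_{\alpha-b}\},\qquad x>w(1).$$
*For every $\zeta>0$, some sound learner with $e^{bH+o(H)}$ episodes attains $H(\mathcal J(x,w)-\zeta)$ on $M$ with probability tending to one. This learner may depend on $M$ and $\zeta$. Every sound learner with such a budget exceeds $H(\mathcal J(x,w)+\zeta)$ with probability tending to zero.*

**Proposition 5.3 (Known model).** *If $\mathcal S$ is finite, all transition probabilities are positive, and $x>w_\alpha^0(1)$, then the value of (1) is $H\mathcal J(x,w^0_\alpha)+o(H)$.*

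Both are proved in Appendix C.

## 6 Anatomy of the Reward Loss

For $x>w_\alpha(1)$,

$$R(x)\ \ge\ \mathcal J(x,w_\alpha^0)\ \ge\ \mathcal J(x,w_\alpha).$$

In the setting of Proposition 5.3, the first gap is the price of constraining the tail instead of the mean. The second is the price of having to learn.

**Example.** Suppose every state has a zero-cost action. Then $\lambda=0$, $w^0_\alpha=0$ and $w_\alpha(v)=\min\{v,d\}$, where $d=\alpha/\kappa$. For $d<x<1$,

$$\mathcal J(x,w_\alpha)=(1-d)\,R\!\left(\frac{x-d}{1-d}\right)+d\,R(1).$$

A planner who knows the model needs no reserve to first order. A learner must hold back $\log(1/\varepsilon)/\kappa$ until near the end, because it cannot know that the free action is always available. Under the hypotheses of Theorem 5.2, $N$ episodes reduce this to $\log(1/(N\varepsilon))/\kappa$.

**Remark 6.1 (Cantelli).** The Cantelli constraint forces $\operatorname{Var}C\le\varepsilon\ell^2/(1-\varepsilon)$. If every one-step cost has variance at least $v_0>0$, conditioning on the last state and action and the preceding history gives $\operatorname{Var}C\ge v_0$. The relaxation is then infeasible for large $H$. Theorem 4.4 needs only $x>w_\alpha(1)$.

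**Remark 6.2 (CVaR).** Theorems 4.4 and 5.1 also hold for the stronger constraint $\mathrm{CVaR}_\varepsilon(C)\le\ell$. Given the history at a switch with tilt $\theta$, valid certificates yield $\mathbb E e^{\theta(C-\ell)}\le\varepsilon$. Also, $W\le\ell$ gives $1/\theta\le x/\alpha$. Hence
$$\mathrm{CVaR}_\varepsilon(C)\le\ell+\mathbb E(C-\ell)^+/\varepsilon\le\ell+x/\alpha,$$
and it suffices to lower the shield's limit by this constant.

**Remark 6.3 (The training episode).** Suppose a baseline with $\mathbb P(C>\ell-\sqrt H)\le\varepsilon$ is known. Following it and calibrating in the last $T_H$ steps makes the training episode safe as well.

## 7 Conclusion

In uniformly mixing MDPs with bounded costs and finitely many actions, strict VaR constraints have an exact first-order learning limit. It depends only on the expected-cost frontier, the optimal risk-sensitive cost rate and the known mixing rate. One episode attains it. If an extra state cannot be excluded, improving on it takes exponentially many.

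**Limitations.** Propositions 4.2 and 4.3 are finite-sample statements, but optimality is asymptotic for each fixed MDP, with no rate. Calibration is exponential in the block length, and enumerating $\Psi$ is not practical. Mixing under all Markov policies is a strong assumption. Prior knowledge of the costs at unvisited states could evade the converse. We do not treat equality at the critical limit. For $b>0$, we establish the exact optimum only under the hypotheses of Theorem 5.2.

## A Bingo Method Proofs

### A.1 Basic Properties

**Averages.** Let $\psi$ have period $p$. By mixing, the iterates of its $p$-step kernel converge in total variation to an invariant law. From this law, the expected sums over whole periods are exact multiples of $z_\psi$. Changing the initial law changes the $t$-th term by at most $K\rho^t$. Hence

$$\Big\|\mathbb E_s^\psi\sum_{t<n}(c_t,r_t)-nz_\psi\Big\|_\infty\le\tau\qquad\text{if }p\mid n. \tag{11}$$

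**Approximation.** Take a deterministic Markov policy on $p$ steps and finitely many starting pairs of a time and a state. At each time, approximate the level sets of its rule by a partition from the generating algebra, with respect to the sum of the finitely many state laws. This gives a member of $\Psi$ with period $p$. From each given start, its trajectory up to time $p$ can be coupled to agree with the original with probability arbitrarily close to one.

**Lemma A.1.** *Under any policy, the expected average cost and reward over any $n$ consecutive steps lie within $\tau/n$ of $F$ in the maximum norm.*

*Proof.* The set $F+[-\tau/n,\tau/n]^2$ is closed and convex. We may therefore condition on the past and start from one state. By backward induction, every linear functional of the expected sums is maximized by a deterministic Markov policy. Approximate this policy by members of $\Psi$ with period $n$ and apply (11). The claim follows by separation. ∎

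**The rate $\lambda$.** By conditioning, the infimum in (2) is supermultiplicative in $n$. So the limit exists, and
$$\inf_{s,\pi}\mathbb E_s^\pi e^{\theta y_n}\le e^{n\lambda(\theta)}\qquad\text{for all }n.$$
The functions in (2) are $1$-Lipschitz in $\theta$, so they converge uniformly on bounded intervals. Jensen's inequality and Lemma A.1 give $\theta c_{\min}\le\lambda(\theta)\le\Lambda(\theta)\le\theta$.

**Reserve curves.** It follows that $w_\alpha$ and $w^0_\alpha$ are infima of affine functions with slopes in $[c_{\min},1]$. Both vanish at $0$, so they are concave reserve curves. Using a finite grid of $v$, both infima can be approximated uniformly on $[0,1]$ with finitely many rational tilts. Since $\Lambda\ge0$ and $w_\alpha\le1$,

$$w_{\alpha'}\ge\frac{\alpha'}\alpha\,w_\alpha\ge w_\alpha-\frac{\alpha-\alpha'}{\alpha}\qquad(0<\alpha'\le\alpha), \tag{12}$$

and likewise for $w^0$.

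For any reserve curve, $c\equiv c_{\min}$ is feasible in (10) when $x\ge w(1)$. By convexity of $F$, the function $\mathcal J(\cdot,w)$ is concave. It is therefore continuous for $x>w(1)$.

### A.2 Proofs of Lemma 4.1 and Propositions 4.2 and 4.3

*Lemma 4.1.* Let $P$ be the state kernel from time $jm$ to time $(j+1)m$. Costs lie in $[0,1]$, so
$$Pf_{j+1}\le f_j\le e^{\theta m}Pf_{j+1}.$$
By mixing, $\sup Pf_{j+1}\le\inf Pf_{j+1}+K\rho^mS_{j+1}$. Thus $S_j\le e^{\theta m}I_j+\gamma S_{j+1}$. Iterate, using $S_g=1$. ∎

*Proposition 4.2.* Fix $j$. Given the history up to step $jm$ of a block, that block's contribution to $\hat Z_j$ has mean in $[I_j,S_j]$ and takes values in $[1,e^{\theta L}]$. By the Azuma–Hoeffding inequality, (4) fails for this $j$ with probability at most $2\exp(-2ne^{-2\theta L})\le\delta/g$.

On (4), Lemma 4.1 gives $S_0\le e^{L\hat\Lambda}$. Apply this to each whole block, and bound the remaining cost by $L$. ∎

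*Proposition 4.3.* The inequality $y_t+W(H-t)\le\ell$ holds at $t=0$, and each step allowed by (7) preserves it. Without a switch, it gives $C\le\ell$. After a switch at time $t$, a violation requires further cost above $W(H-t)$. By (6), this has conditional probability at most $\varepsilon$. ∎

### A.3 The Certificate Is Tight

**Lemma A.2.** *Fix $\theta,\xi>0$ and write $\Lambda=\Lambda(\theta)$.*

1. *Some $\psi\in\Psi$, with period $p$, satisfies $\sup_s\mathbb E_s^\psi e^{\theta y_p}\le e^{p(\Lambda+\xi)}$.*
2. *For any fixed periodic policy with this property, compute (3) with $K=m=k$ and $L=k^2p$. On (4), $\hat\Lambda\le\Lambda+\xi+O(1/k)$.*

*Proof.* (1) Choose $m$ with $K\le e^{\xi m/2}$. Since $\Lambda\ge\theta-\kappa$, we have $\gamma\le e^{m(\Lambda+\xi/2)}$.

Let $p=gm$. Backward induction gives a deterministic Markov policy on $p$ steps that minimizes the exponential cost-to-go from every time and state. This policy has $I_j\le e^{(p-jm)\lambda(\theta)}$. Choose a nearly minimizing state for each $j$, and approximate the policy from these starts. We obtain $\psi\in\Psi$ with $I_j\le2e^{(p-jm)\Lambda}$. Lemma 4.1 gives

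$$S_0\le(2ge^{\theta m}+1)\,e^{p(\Lambda+\xi/2)}.$$

This proves the claim for large $g$.

(2) A suffix of a block consists of fewer than $p$ steps followed by whole periods. Hence $1\le S_j\le e^{\theta p}e^{(L-jk)(\Lambda+\xi)}$. On (4), $\hat Z_j+1\le3S_j$. For large $k$, we also have $\gamma=k(\rho e^\theta)^k\le e^{k(\Lambda+\xi)}$. Therefore

$$e^{L\hat\Lambda}\le\big(3kp\,e^{\theta(k+p)}+1\big)e^{L(\Lambda+\xi)}.$$

Take logarithms and divide by $L=k^2p$. ∎

### A.4 Proof of Theorem 4.4

**Lemma A.3.** *Let $w$ be a reserve curve, and let $\zeta>0$ satisfy $x-\zeta\ge w(1)$. Suppose $W$ is nondecreasing,*
$$W(vH)\le H(w(v)+\zeta/2)\quad(0\le v\le1),\qquad\max_{i\le k}\|\hat z_i-z_i\|_\infty\le2/k.$$
*Then (8) is feasible for large $H$. Whatever backups are used, the shielded policy earns at least $H\mathcal J(x-\zeta,w)-o(H)$.*

*Proof.* Take a path feasible in (10) at $x-\zeta$. Its averages over the $k$ epochs lie in $F$, and

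$$\int_0^{j/k}c+w\Big(1-\frac{j-1}k\Big)\le x-\zeta+\frac1k .$$

The convex hull of $\hat z_1,\dots,\hat z_k$ converges to $F$ in Hausdorff distance. Approximating the epoch averages in this hull gives a feasible point of (8) for large $H$. The program's value is therefore at least $\mathcal J(x-\zeta,w)-o(1)$.

Now run the nominal policy without the shield. It has at most $k^2$ segments, and the choice of $k$ ensures $k^5\max_{i\le k}p_i\le\sqrt H$. By (11), its expected cumulative cost and reward at each epoch end differ from their planned values by at most

$$2H/k+k^2\big(\tau+\max_{i\le k}p_i+1\big)=O(H/k).$$

This policy is deterministic and Markov. Hence $|\operatorname{Cov}(c_t,c_{t'})|\le K\rho^{t'-t-1}$ for $t'>t$, and $\operatorname{Var}y_t\le(1+2\tau)H$. By Chebyshev's inequality, all $k$ epoch-end costs lie within $H/k$ of their means, except with probability $O(k^3/H)=o(1)$.

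On this event, take any $t$ and the $j$ with $(j-1)H/k<t+1\le jH/k$. Monotonicity and (8) give

$$y_t+1+W(H-t-1)\le\ell-H/\sqrt k+O(H/k)\le\ell$$

for large $H$. So the shield intervenes with probability $o(1)$ and changes the expected reward by $o(H)$. ∎

*Soundness.* Let $M\in\mathcal M(K,\rho)$. Once $k\ge K$, all $k^2$ certificates are valid with probability at least $1-1/k$. Feasibility of (8) implies $W(H)\le\ell$. Proposition 4.3 then applies.

*Reward.* Fix a small $\zeta>0$. Choose finitely many rational tilts that approximate $w_\alpha$ uniformly within $\zeta/8$. For each such $\theta$, take the policy from Lemma A.2 with $\xi=\theta\zeta/8$. All these pairs are calibrated once $k$ is large. Since $L_i\le\sqrt H$, with probability tending to one we get
$$W(vH)\le H(w_\alpha(v)+\zeta/2)\qquad(0\le v\le1).$$

By (11), each calibration block of $\psi_i$ has a conditional mean per step within $\tau/k^2$ of $z_i$. Since $n\ge k^3$, Azuma–Hoeffding gives $\max_i\|\hat z_i-z_i\|_\infty\le2/k$ for large $k$, except with probability $4ke^{-2k}$.

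Apply Lemma A.3, and use the continuity of $\mathcal J(\cdot,w_\alpha)$ as $\zeta\to0$. ∎

### A.5 Proof of Proposition 4.5

The integral $\int_0^1\max\{c^*,w'\}$ is continuous and unbounded in $c^*$, and equals $w(1)$ at $c^*=c_{\min}$. So it equals $x$ for some $c^*>c_{\min}$.

Put $c^\circ(u)=\max\{c^*,w'(1-u)\}$, which is nondecreasing. Since $\int_u^1c^\circ\ge w(1-u)$, it satisfies the constraints in (10). Let $\bar c$ be the least cost of a reward-maximizing point of $F$. The path $(\min\{c^\circ,\bar c\},R(c^\circ))$ lies in $F$, is feasible, and attains the stated value.

For optimality, let $p(u)=R'_+(c^\circ(u))$. This is nonincreasing, with $0\le p\le p^*:=R'_+(c^*)<\infty$. By concavity, any feasible path satisfies
$$r\le R(c^\circ)+p\,(c-c^\circ).$$

For $0<h<p^*$, the set $\{p>h\}$ is an interval from $0$ to some $u_h$. Beyond $u_h$ we have $c^\circ>c^*$, so $c^\circ(u)=w'(1-u)$ there. Thus
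$$\int_0^{u_h}c^\circ=x-w(1-u_h)\ge\int_0^{u_h}c.$$
Consequently,
$$\int_0^1p\,(c-c^\circ)\,du=\int_0^{p^*}\!\int_0^{u_h}(c-c^\circ)\,du\,dh\le0 .\qquad∎$$

## B Proof of the Converse

### B.1 A Hidden Trap

Fix $\bot\in\bar{\mathcal S}\setminus\mathcal S$, a law $\nu$ on $\mathcal S$, and $\rho_1<\rho$. Define $M^q$ on $\mathcal S\cup\{\bot\}$ as follows.

- On $\mathcal S$ it uses the kernel of $M$, and it has the same initial law.
- At $\bot$, every action has cost $1$ and reward $0$. The next state is $\bot$ with probability $\rho_1$, and is otherwise drawn from $\nu$.
- Independently, each step is *marked* with probability $q$. A mark replaces the next state by $\bot$.

Couple two trajectories using the same marks. A mark makes them meet, so it suffices to check mixing at $q=0$. Starts in $\mathcal S$ mix as in $M$. Conditioning on the exit time, the distance after $n$ steps between a start at $\bot$ and a start in $\mathcal S$ is at most

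$$\rho_1^n+\sum_{j=1}^n\rho_1^{j-1}K\rho^{n-j}\le\Big(1+\frac K{\rho-\rho_1}\Big)\rho^n .$$

Thus $M^q\in\mathcal M(K',\rho)$, with $K'$ independent of $q$ and $H$.

### B.2 Every Safe Policy Keeps the Reserve

**Lemma B.1.** *Fix $0\le b<\alpha$ and $\zeta>0$. There is $\rho_1<\rho$ with the following property. If $qH\to0$ and $q\ge e^{-bH-o(H)}$, then for large $H$, every policy $\pi$ safe in $M^q$ satisfies*

$$\mathbb E_M^\pi y_t+Hw(1-t/H)\le\ell+\zeta H\qquad(0\le t\le H) \tag{13}$$

*with $w=w_{\alpha-b}$. Also, for large $H$, every policy safe in $M$ satisfies (13) with $w=w_\alpha^0$.*

The policy can react to its costs, and $\lambda$ need not be convex. We therefore choose the tilt adaptively. We also postpone all visits to the trap, so that they need only one mark.

*Proof.* Fix a small $\xi>0$ and set

$$\alpha'=\alpha-b-3\xi>0,\qquad\rho_1=\rho e^{-\xi},\qquad\Theta=\alpha/\xi .$$

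By uniform convergence in (2), choose $L$ such that
$$\inf_{s,\pi}\mathbb E_s^\pi e^{\theta y_L}\ge e^{L(\lambda(\theta)-\xi)}\qquad(0\le\theta\le\Theta).$$

Fix $t\le H-L$, run $\pi$ in $M$, and condition on the history up to time $t$. Put
$$n=\lfloor(H-t)/L\rfloor,\qquad z=\frac Hn\,w_{\alpha'}(nL/H)\in[0,L].$$
By (9),

$$L\Lambda(\theta)\ge\theta z-\alpha'H/n\qquad(\theta\ge0). \tag{14}$$

**Rounds.** Define $n$ rounds, starting with $\theta_1=0$.

- If $\lambda(\theta_j)\ge\theta_j-\kappa$, round $j$ is *real*. Run $\pi$ for $L$ more steps in $M$, let $Y_j$ be their cost, and put $G_j=1$.
- Otherwise it is *deferred*. Take no steps, and put $Y_j=L$ and $G_j=\rho_1^L$.

Let $\theta_{j+1}$ be the projection of $\theta_j-\eta(Y_j-z)$ onto $[0,\Theta]$, where $\eta=\Theta/(L\sqrt n)$. The first round is always real.

In both kinds of round, the conditional mean of $G_je^{\theta_jY_j}$ is at least $e^{L(\Lambda(\theta_j)-\xi)}$. Let $G=\prod_jG_j$. Successive conditioning and (14) give

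$$\mathbb E\Big[G\exp\sum_j\theta_j(Y_j-z)\Big]\ge e^{-(\alpha'+\xi)H}. \tag{15}$$

**From exponential moments to a tail.** For each $\theta\in[0,\Theta]$,

$$(\theta_{j+1}-\theta)^2\le(\theta_j-\theta)^2-2\eta(\theta_j-\theta)(Y_j-z)+\eta^2L^2 .$$

Summing gives, on every trajectory,

$$\sum_j\theta_j(Y_j-z)\le\theta\sum_j(Y_j-z)+\Theta L\sqrt n .$$

Let $A=\{\sum_jY_j>nz-\xi H\}$. Use $\theta=0$ on $A$ and $\theta=\Theta$ off $A$. Since $G\le1$, (15) implies

$$e^{-(\alpha'+\xi)H-\Theta L\sqrt H}\le\mathbb E[G\mathbf 1_A]+e^{-\alpha H}.$$

Hence $\mathbb E[G\mathbf 1_A]\ge e^{-(\alpha'+2\xi)H}$ for large $H$, uniformly in $t$, $\pi$ and the history.

**Realizing the deferred rounds.** Generate $M^q$ from the trajectory in $M$ and independent marks, so that the two agree until the first mark. Condition on the trajectory in $M$. With probability at least $q(1-q)^H\ge q/2$, the first mark falls on the last step of the last real round.

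Let $D$ be the number of deferred rounds. With further probability at least $\rho_1^{LD}=G$, the next $LD$ steps are spent at $\bot$. These steps fit within the horizon, so then $C\ge y_t+\sum_jY_j$. Safety in $M^q$ therefore gives

$$\varepsilon\ge\frac q2\,e^{-(\alpha'+2\xi)H}\ \mathbb P_M^\pi(y_t\ge\ell-nz+\xi H).$$

The last probability is thus at most $e^{-\xi H+o(H)}$. In particular, its threshold is positive for large $H$. Since $y_t\le H$,
$$\mathbb E_M^\pi y_t+nz\le\ell+\xi H+o(1).$$
By (12) and the Lipschitz property,

$$nz\ge Hw_{\alpha-b}(1-t/H)-\frac{3\xi H}{\alpha-b}-L .$$

Taking $\xi$ small proves (13) for $t\le H-L$, with $\zeta/2$ in place of $\zeta$. Later times add at most $L$ to the left side.

For the last statement, repeat the argument with $b=0$, with $\lambda$ in place of $\Lambda$, with every round real, and with no marks. ∎

**Lemma B.2.** *Let $w$ be a reserve curve. Uniformly over policies satisfying (13),*
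$$J(\pi)\le H\mathcal J(x+2\zeta,w)+o(H).$$

*Proof.* Cut the horizon into windows of length of order $\sqrt H$. By Lemma A.1, the expected averages in each window are within $O(H^{-1/2})$ of a point of $F$. These points define a step function on $[0,1]$ whose reward integral is $J(\pi)/H+O(H^{-1/2})$.

By (13), it satisfies the constraints in (10) at window ends, with limit $x+\zeta+O(H^{-1/2})$. The same holds between window ends, because $c\le1$ and $w$ is nondecreasing. ∎

### B.3 Proof of Theorem 5.1

We may assume $N\ge1$. Fix $\zeta>0$, take $\rho_1$ from Lemma B.1, and set $q=1/(NH^2)$.

Couple the learner's runs in $M$ and $M^q$. They agree unless a step is marked, which has probability at most $NHq=1/H$. By soundness on $\mathcal M(K',\rho)$, the learner run in $M$ either abstains or returns a policy safe in $M^q$, with probability tending to one. Any such policy satisfies (13) with $w=w_{\alpha-b}$.

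If $x<w_{\alpha-b}(1)$ and $\zeta$ is small, (13) fails at $t=0$. This proves part 1. Part 2 follows from Lemma B.2 and continuity in $x$, since $\zeta$ is arbitrary. ∎

## C Finite MDPs

### C.1 Proof of Theorem 5.2

**Upper bound.** The maximum $w$ is a reserve curve. With probability tending to one, any returned policy is safe in both $M$ and $M^q$. The two parts of Lemma B.1 together give (13) for $w$. Apply Lemma B.2 and continuity.

**The policy.** Fix a small $\zeta>0$ and let $W(h)=H(w(h/H)+\zeta/2)$. Extend the uniformly safest policy $\psi$ outside $\mathcal S$ by a fixed action. Let $\pi$ be the shielded policy with reserve $W$, backup $\psi$, and the nominal policy obtained from (8) using the exact $z_i$. By Lemma A.3, it earns at least $H\mathcal J(x-\zeta,w)-o(H)$ in $M$. It remains to build a sound learner that returns $\pi$ on $M$.

Below, $\lambda$ and $\Lambda$ always refer to $M$. Choose a finite set $\Theta_0$ of tilts that approximates both $w^0_\alpha$ and $w_{\alpha-b}$ within $\zeta/4$. Put $\xi=\zeta\min\Theta_0/8$. For each $h\le H$ there are $\theta,\theta'\in\Theta_0$ with

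$$\theta W(h)\ge(\alpha+2\xi)H+h\lambda(\theta),\qquad\theta'W(h)\ge(\alpha-b+2\xi)H+h\Lambda(\theta'). \tag{16}$$

**The test.** Call an initial state, or an outcome $(c,s')$ of a pair in $\mathcal S\times\mathcal A$, a *surprise* if it has probability zero in $M$. Let $N_0=\lceil e^{bH}\rceil$, and run $HN_0$ episodes with uniformly random actions.

In one further episode, certify $\psi$ at the tilts in $\Theta_0$. Regard $\psi$ as having a period $p$ large enough for Lemma A.2(2) to apply with $\xi/2$. Use $K=m=k$, $L=k^2p$ and $\delta=1/k$, where $k\to\infty$ slowly enough that the run takes at most $\sqrt H$ steps.

The learner returns $\pi$ if all of the following hold, and abstains otherwise:

- No surprise occurs, and every pair is tried at least $N_0$ times.
- The empirical frequencies in the first $N_0$ trials of each pair, and in the first $N_0$ initial states, are at most $e^{\xi/2}$ times their probabilities in $M$.
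- All certified rates satisfy $\hat\Lambda\le\Lambda+\xi$.

In $M$, the test passes with probability tending to one.

Now run the test in any $M'\in\mathcal M(K,\rho)$. Successive trials of a pair can be generated from an i.i.d. sequence. We use the bound $(1-H/N_0)^{N_0}\le e^{-H}$, Hoeffding's inequality and Proposition 4.2, respectively. Outside an event of probability $o(1)$, uniformly in $M'$, passing implies:

1. The surprise probability is at most $H/N_0$, initially and at every pair.
2. Every other outcome is at most $e^\xi$ times as likely as in $M$.
3. In $M'$, $\sup_s\mathbb E_s^\psi e^{\theta y_h}\le e^{h(\Lambda(\theta)+\xi)+o(H)}$ for $\theta\in\Theta_0$ and $h\le H$.

**Safety in $M'$.** A violation requires a switch, followed by cost above $W(h)$ in the $h$ remaining steps. The first inequality in (16) bounds its probability in $M$ by $e^{-(\alpha+2\xi)H+o(H)}$. The actions of $\pi$ depend only on states and costs. So, by property 2, a violation without a surprise has probability at most $e^{-(\alpha+\xi)H+o(H)}$ in $M'$.

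Next fix the time of the first surprise. If it precedes the switch, apply property 1, and then property 3 from the switch onward. Otherwise, apply property 3 from the switch to the surprise and again after the surprise. The surprise step contributes a factor of at most $e^{\theta'}H/N_0$ to the exponential moment. In both cases, Markov's inequality and (16) bound the probability of a violation with this first surprise by

$$\frac H{N_0}\,e^{-(\alpha-b+\xi)H+o(H)}=e^{-(\alpha+\xi)H+o(H)} .$$

Summing over the $H+1$ possible times and adding the surprise-free case gives less than $\varepsilon$ for large $H$. The learner is therefore sound. Continuity of $\mathcal J(\cdot,w)$ completes the proof. ∎

### C.2 Proof of Proposition 5.3

The upper bound follows from the last statement of Lemma B.1, Lemma B.2 and continuity.

For the lower bound, let $V_h(s)=\min_\pi\mathbb E_s^\pi e^{\theta y_h}$, and let $p_{\min}>0$ be the least transition probability. Then

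$$\min_sV_h(s)\ge p_{\min}\max_sV_{h-1}(s)\ge p_{\min}e^{-\theta}\max_sV_h(s).$$

Hence $\max_sV_h(s)\le e^{h\lambda(\theta)+\theta}/p_{\min}$. For any finite set $\Theta_0$ of positive tilts, the minimizing policies satisfy (6) with

$$W(h)=\min_{\theta\in\Theta_0}\frac{\alpha H+h\lambda(\theta)+\theta+\log(1/p_{\min})}{\theta}.$$

Choose $\Theta_0$ to approximate $w^0_\alpha$ within $\zeta/4$. For small $\zeta$, Proposition 4.3 and Lemma A.3, used with the exact $z_i$, give a safe policy earning at least $H\mathcal J(x-\zeta,w^0_\alpha)-o(H)$. Let $\zeta\to0$. ∎
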